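\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\tsys}{\mathfrak{T}}
\newcommand{\clock}{\mathfrak{C}}
\newcommand{\aut}{\mathcal{A}}
\newcommand{\autb}{\mathcal{B}}
\newcommand{\tm}{\mathcal{M}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\expt}{\textsc{ExpTime}}
\newcommand{\idle}{\mathtt{idle}}
\newcommand{\tick}{\mathtt{tick}}
\newcommand{\ring}{\mathtt{ring}}
\newcommand{\rst}{\mathtt{reset}}
\newcommand{\code}{\mathrm{code}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\Opt}[1]{\mathtt{Opt}\langle #1\rangle}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\title{Optimal Model-Checking and Explanations for Context-free Hyperproperties Controlled by the First Quantifier Block}
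\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kuske, Winter, and Zimmermann showed that HyperVPA formulas with $n\ge 2$ quantifier blocks can be model-checked in $n$-fold exponential time when the letters of the first block control the stack. We determine the exact complexity of this problem. It is $n$-\expt-complete, and it is $(n-1)$-\expt-complete if the last block is existential and of bounded size. For a fixed formula whose last block has $k$ variables, the time needed on systems of size $N$ is at most a tower of $n-1$ twos topped by $O(N^{2k})$. We prove unconditionally that, for suitable formulas, only the constant at the top can be improved.

Within the same time bounds, we compute explanations and counterexamples in the form of pushdown transducers with lookahead. These were previously available only for two blocks, in quintuply-exponential time.

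Finally, we extend decidability, at no extra cost, to formulas over general pushdown automata whose stack movements are determined by the prefix of the first block read so far. If the movements are determined only by the entire traces of the first block, model-checking is decidable for an existential first block and undecidable for a universal one.
\end{abstract}

\section{Introduction}

Whether a program keeps a secret cannot be read off a single execution: one has to compare executions that differ in the secret. Requirements of this kind are called hyperproperties~\cite{CS10}. They are commonly written in HyperLTL~\cite{CFK14}, where a prefix of quantifiers selects traces of the system and a temporal formula relates them. Generalized noninterference, for instance, has the prefix $\forall\forall\exists$. The price of the quantifiers is well understood, as each alternation adds one exponential to the complexity of model-checking~\cite{Rab16}.

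The relations definable by temporal formulas are $\omega$-regular, so they cannot pair procedure calls with their returns. Kuske, Winter, and Zimmermann~\cite{KWZ} therefore replaced the temporal formula by a pushdown automaton, obtaining the logic HyperPDA, or by a visibly pushdown automaton~\cite{AM04}, obtaining HyperVPA. Their main theorem concerns the fragments $\Sigma_{n,1}$ and $\Pi_{n,1}$ of HyperVPA. These consist of the formulas with $n$ quantifier blocks in which the current letters of the first block decide whether the automaton pushes or pops. For them, model-checking is decidable in $n$-fold exponential time. It becomes undecidable if a later block controls the stack. For HyperPDA, one universal quantifier already causes undecidability.

The following results are the closest to ours.
\begin{itemize}
\item Kuske et al.~\cite{KWZ} also compute Skolem functions that explain why a system satisfies a $\Pi_{2,1}$ formula. They solve a game with prophecies, which takes quintuply-exponential time, and they leave further alternations to future work.
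\item A revised version of their paper~\cite{KWZb} has tight bounds for the alternation-free fragments, while its explanations still concern one alternation.\footnote{That version also announces a discussion of extensions of the logic. Only its opening sections were available to us, so we have not compared that discussion with our Section~\ref{sec:pda}.}
\item For $\omega$-regular hyperproperties, Beutner and Finkbeiner~\cite{BF22} constructed prophecies for $\forall^*\exists^*$ formulas. Winter and Zimmermann~\cite{WZ25} handled all prefixes, using one automaton for each suffix of the quantifier prefix.
\item Bajwa et al.~\cite{BZCV23} obtained tower-type upper and lower bounds for a different problem, in which the stack belongs to the system and all quantified traces use it in the same way.
\item Nowotka and Srba~\cite{NS07} generalized visibly pushdown automata to height-deterministic ones, where the input read so far determines the stack height.
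\end{itemize}

\subparagraph*{Our Contribution.}
We strengthen the main theorem of~\cite{KWZ} in three ways. Throughout, $n\ge2$ is fixed, $k$ is the number of variables in the last block, and $\exp_d$ is the $d$-fold iterated exponential.

First, we determine the complexity of $\Sigma_{n,1}$ and $\Pi_{n,1}$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Model-checking is complete for the classes below. In the last column, membership holds for every formula and hardness for some formula.
\begin{center}
\begin{tabular}{lccc}
\toprule
last block & $k$ unrestricted & $k$ bounded & formula fixed\\
\midrule
existential & $n$-\expt & $(n-1)$-\expt & $(n-1)$-\expt\\
universal & $n$-\expt & $n$-\expt & $(n-1)$-\expt\\
\bottomrule
\end{tabular}
\end{center}
More precisely, every fixed formula can be checked on a system $\tsys$ in time $\exp_{n-1}(O(|\tsys|^{2k}))$, and for all $n$ and $k$ there is a formula for which this is optimal up to the constant. The upper bounds come from a finer analysis of the algorithm of Kuske et al. For the lower bounds, we combine the nested counters of Sistla, Vardi, and Wolper~\cite{SVW87} with the observation that a nested word passes each node of a tree twice. A system that counts modulo $N$ can therefore measure distances of $N^2$. Without a stack, the top of the tower is only $O(|\tsys|^k\log|\tsys|)$, so the stack provably makes model-checking harder at every level of alternation.

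Second, we enlarge the decidable class (Theorem~\ref{thm:pda}). The automaton need not be visibly pushdown, and it may have $\epsilon$-transitions. It suffices that the \emph{prefix} of the first block read so far determines the stack movements. This covers properties that HyperVPA cannot express, and the time bounds stay the same. If the first block is existential, it even suffices that its \emph{entire traces} determine the movements of accepting runs. If it is universal, this weaker assumption leads to undecidability (Theorem~\ref{thm:undec}).

Third, we compute an explanation or a counterexample for every formula of $\Sigma_{n,1}$ and $\Pi_{n,1}$, within the time bound for the verdict alone (Theorem~\ref{thm:expl}). For $\Pi_{2,1}$, this replaces five exponentials by two, and by one if $k$ is bounded, as it is for the prefix $\forall\forall\exists$. Both numbers are optimal by our lower bounds.

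\section{Preliminaries}

Let $\exp_0(x)=x$ and $\exp_{d+1}(x)=2^{\exp_d(x)}$. For $x\ge1$ and integers $c\ge1$, induction on $d$ gives $c\exp_d(x)\le\exp_d(cx)$, and hence $\exp_{d+1}(x)^c\le\exp_{d+1}(cx)$. The class $d$-\expt{} contains the problems decidable in time $\exp_d(N^{O(1)})$ on inputs of length $N$.

\subparagraph*{Traces and Transition Systems.}
The letters of a word $w$ are $w(0),w(1),\dots$, and $w[i,j)$ denotes $w(i)\cdots w(j-1)$, where $j=\infty$ is allowed. We identify a tuple of words of equal length with the corresponding word of tuples.

A transition system $\tsys=(V,E,V_I,\lambda)$ is a finite directed graph without dead ends, with a nonempty set $V_I$ of initial vertices and a labelling $\lambda\colon V\to\Sigma$. Its size is $|\tsys|=|V|+|E|$. Its traces are the label sequences of the infinite paths starting in $V_I$. They form the nonempty set $L(\tsys)$.

\subparagraph*{Pushdown Automata.}
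An $\omega$-PDA has a finite set $Q$ of states, an initial state $q_I$, a set $F$ of accepting states, and a stack with a permanent bottom symbol. A transition $(q,X,a,q',\gamma)$ leads from its source $q$ to its target $q'$, reads $a$ (a letter or $\epsilon$), and replaces the top symbol $X$ by a word $\gamma$ of length at most two. A run is initial if it starts in $q_I$ with an empty stack. A run on an $\omega$-word has to read the whole word, and it is accepting if it visits $F$ infinitely often. The size of an automaton is the length of a description that lists all its transitions.

An $\omega$-VPA has no $\epsilon$-transitions, and each input letter has one of three types. On a \emph{call} the automaton pushes one symbol, on a \emph{return} it pops one unless the stack is empty, and on a \emph{skip} it leaves the stack alone. We assume that only return transitions inspect the stack. The variant used in~\cite{KWZ} is brought into this form in polynomial time by keeping a copy of the top symbol in the state. A VPA is the same device on finite words, accepting by final state.

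A call is \emph{matched} with the return that pops its symbol, if there is one. This relation depends only on the word. A finite word is \emph{well-matched} if all its calls and returns are matched.

\begin{proposition}[\cite{AM04,AM09}]\label{prop:vpa}
Consider automata over an alphabet $\Lambda$ with given types.
\begin{enumerate}
\item An $\omega$-VPA $\autb$ with $m$ states can be complemented, and a VPA $\autb$ with $m$ states can be determinized, using $2^{O(m^2)}$ states and time polynomial in $2^{m^2}$, $|\autb|$, and $|\Lambda|$.
\item Automata with $m$ and $m'$ states can be intersected using $O(mm')$ states. Relabelling the transitions by a type-preserving map on letters yields an automaton for the image of the language. These operations and the emptiness test take polynomial time.
\item A set of finite words is recognized by a deterministic VPA if it is definable in monadic second-order logic (MSO) with the letter predicates, the successor relation, and the matching relation.
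\end{enumerate}
\end{proposition}

\subparagraph*{HyperPDA and HyperVPA.}
We write the formulas of~\cite{KWZ} block by block:
\[
\phi=\Q_1x_1.\ \Q_2x_2.\ \dots\ \Q_nx_n.\ \aut .
\]
The quantifiers $\Q_j\in\{\exists,\forall\}$ alternate, $x_j$ is a tuple of $k_j\ge1$ trace variables, and $\aut$ is an $\omega$-PDA over $\Sigma^{k_1+\dots+k_n}$. We let $k=k_n$ and $|\phi|=|\aut|+k_1+\dots+k_n$. We write $\tsys\models\phi$ if $\phi$ is true when $x_j$ ranges over $D_j=L(\tsys)^{k_j}$ and $\aut$ stands for $(x_1,\dots,x_n)\in L(\aut)$. By $\phi_{>j}(x_1,\dots,x_j)$ we denote $\phi$ without its first $j$ blocks.

The formula is in $\Sigma_n$ if $\Q_1=\exists$ and in $\Pi_n$ otherwise. It belongs to HyperVPA if $\aut$ is an $\omega$-VPA. If, moreover, the first $k_1$ components of a letter determine its type, then $\phi$ is in $\Sigma_{n,1}$ or $\Pi_{n,1}$, respectively. Dualizing the quantifiers and complementing $\aut$ gives the negation $\neg\phi$, which lies in the other of these two fragments.

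Our algorithms first discard all letters of $\Sigma$ that do not occur in $\tsys$. So we may assume $|\Sigma|\le|V|$ in upper bounds.

\section{The Complexity of $\Sigma_{n,1}$ and $\Pi_{n,1}$}

In this section, we prove the entries of the table. Section~\ref{sec:upper} has the upper bounds. Section~\ref{sec:lower} derives the lower bounds from one reduction, which we construct in Sections~\ref{sec:rulers} and~\ref{sec:trees}.

\subsection{Upper Bounds}\label{sec:upper}

We follow~\cite{KWZ} and eliminate the blocks from the inside. Since we only complement between blocks, the system passes through $n-1$ complementations, and only the copies of it that belong to the last block pass through all of them.

\begin{theorem}\label{thm:upper}
Fix $n\ge2$. Given $\tsys$ and $\phi\in\Sigma_{n,1}\cup\Pi_{n,1}$, one can decide $\tsys\models\phi$ in time
\begin{equation}\label{eq:bound}
\exp_{n-1}\bigl(c_\phi\,|V|^{2k}\bigr),\qquad\text{where }
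c_\phi=\begin{cases}|\phi|^{O(1)}&\text{if }\Q_n=\exists,\\ 2^{|\phi|^{O(1)}}&\text{if }\Q_n=\forall.\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
Let $W_j$ be the set of all $(x_1,\dots,x_j)$ with $x_j\in D_j$ for which $\phi_{>j}(x_1,\dots,x_j)$ is true (if $\Q_j=\exists$) or false (if $\Q_j=\forall$). Whether $W_1$ is empty determines whether $\tsys\models\phi$. For $j\ge2$, let $\mathrm{pr}$ delete the $j$-th block. As the quantifiers alternate,
\begin{equation}\label{eq:step}
W_{j-1}=\{(x_1,\dots,x_{j-1})\mid x_{j-1}\in D_{j-1}\}\setminus\mathrm{pr}(W_j).
\end{equation}
The map $\mathrm{pr}$ preserves types because it keeps the first block. The set $D_j$ is recognized by a finite automaton with $|V|^{k_j}+1$ states.

We obtain an $\omega$-VPA $\autb_n$ for $W_n$ by intersecting $\aut$ (if $\Q_n=\exists$) or its complement (if $\Q_n=\forall$) with the condition $x_n\in D_n$. Then \eqref{eq:step} and Proposition~\ref{prop:vpa} give automata $\autb_{n-1},\dots,\autb_1$ for the other sets. Let $m_j$ be the number of states of $\autb_j$.

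Choose $\mu=c_\phi|V|^{2k}$, with $c_\phi$ as in~\eqref{eq:bound}, so large that $m_n^2\le\mu$, that $|V|^{k_1+\dots+k_n}\le2^\mu$, and that $\autb_n$ is constructed in time $2^\mu$. Then all alphabets have at most $2^\mu$ letters and $m_{j-1}\le2^{O(m_j^2+\mu)}$. By induction,
\begin{equation}\label{eq:sizes}
m_j^2\le\exp_{n-j}(O(\mu))\qquad(1\le j\le n).
\end{equation}
The step from $\autb_j$ to $\autb_{j-1}$ takes time polynomial in $2^{m_j^2}$, $|\autb_j|$, and $2^\mu$. So the $n-1$ steps and the final emptiness test take time $\exp_{n-1}(O(\mu))$. We absorb the constant into $c_\phi$.
\end{proof}

\subsection{Lower Bounds}\label{sec:lower}

We measure time on deterministic multi-tape Turing machines. A polynomially related model would only change the constant $\delta$ below.

\begin{theorem}\label{thm:lower}
Let $n\ge2$.
\begin{enumerate}
\item For every $k\ge1$, each of $\Sigma_{n,1}$ and $\Pi_{n,1}$ contains a formula $\phi$ with blocks of sizes $1,\dots,1,k$ such that $\{\tsys\mid\tsys\models\phi\}$ is $(n-1)$-\expt-hard and, for some $\delta>0$, is not decidable in time $O(\exp_{n-1}(\delta|\tsys|^{2k}))$.
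\item Model-checking the formulas of $\Sigma_{n,1}\cup\Pi_{n,1}$ with an existential last block is $n$-\expt-hard.
\item Model-checking the formulas of $\Sigma_{n,1}\cup\Pi_{n,1}$ with a universal last block is $n$-\expt-hard, even with one variable per block.
\end{enumerate}
\end{theorem}

We reduce from alternating Turing machines with one tape and input alphabet $\{0,1\}$. Their states are existential, universal, accepting, or rejecting. A non-halting configuration has two successors, numbered $0$ and $1$. The head starts in state $q_0$ on the leftmost cell, which holds a blank $\sqcup$ and is followed by the input. By~\cite{CKS81}, if $S(N)\ge N$ is space-constructible, then every language decidable in time $2^{O(S)}$ is accepted by such a machine whose computations use $O(S)$ cells.

\begin{lemma}\label{lem:reduction}
Fix $n\ge2$ and an alternating machine $\tm$. There are formulas $\chi_k$ for $k\ge1$, and systems $\tsys_{w,N}$ for $w\in\{0,1\}^*$ and $N\ge2$, with the following properties.
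\begin{enumerate}
\item The formula $\chi_k$ lies in $\Sigma_{n,1}\cup\Pi_{n,1}$, has blocks of sizes $1,\dots,1,k$, and ends with an existential block. It is computable in time polynomial in $k$.
\item The system $\tsys_{w,N}$ has size $O(|w|+N)$ and is computable in time polynomial in $|w|+N$.
\item Suppose that $\exp_{n-2}(N^{2k})$ exceeds both $|w|+2$ and the number of cells used by $\tm$ on $w$. Then $\tm$ accepts $w$ if and only if $\tsys_{w,N}\models\chi_k$ (for odd $n$) or $\tsys_{w,N}\not\models\chi_k$ (for even $n$).
\end{enumerate}
\end{lemma}

Before proving the lemma, we derive the theorem from it. Note that all complexity classes involved are closed under complement.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
1.) Let $S(N)=\exp_{n-2}(N^{2k})$. By the time hierarchy theorem~\cite{HS66}, some $L_0\subseteq\{0,1\}^*$ is decidable in time $O(2^{S})$, but not in time $O(2^{S/2})$. By padding, some $(n-1)$-\expt-hard $L_1\subseteq\{0,1\}^*$ is decidable in time $O(2^S)$. Let $\tm$ accept $0L_0\cup1L_1$ using at most $cS$ cells on nonempty inputs, where $c\ge1$ is an integer.

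For nonempty $w$ and $N=(c+3)|w|$, we have $\exp_{n-2}(N^{2k})\ge(c+3)S(|w|)$, so the hypothesis of Lemma~\ref{lem:reduction}.3 holds. Thus $w\mapsto\tsys_{w,N}$ reduces the language of $\tm$, or its complement, to model-checking the fixed formula $\chi_k$. This shows hardness.

Moreover, there is a constant $d$ such that, for every nonempty $v$, the system built for $w=0v$ has size at most $d|v|$. Let $\delta=1/(2d^{2k})$. A model-checker running in time $O(\exp_{n-1}(\delta|\tsys|^{2k}))$ would decide $v\in L_0$ in time $O(\exp_{n-1}(|v|^{2k}/2))\subseteq O(2^{S(|v|)/2})$, which is impossible. Both claims carry over to $\neg\chi_k$, which lies in the other fragment.

2.) Let $L$ be in $n$-\expt. It is accepted by an alternating machine using at most $\exp_{n-1}(p(|w|))$ cells, for a polynomial $p$. Map $w$ to $\tsys_{w,2}$ and $\chi_k$ with $k=p(|w|)+|w|+3$. Since $\exp_{n-2}(2^{2k})=\exp_{n-1}(2k)$, Lemma~\ref{lem:reduction} applies.

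3.) Item~1, for $n+1$ blocks and $k=1$, provides a fixed formula with an existential last quantifier whose model-checking problem is $n$-\expt-hard. Given $\tsys$, intersect its automaton with the condition $x_{n+1}\in L(\tsys)$ and delete the last component. In polynomial time, this gives a formula with the same truth value on $\tsys$. It has $n$ blocks of one variable, the last one universal, and the first one still controls the stack.
\end{proof}

\begin{remark}
A B\"uchi automaton with $m$ states can be complemented with $2^{O(m\log m)}$ states~\cite{KV01}. So a fixed formula that does not use its stack, such as a HyperLTL formula, is checked by the algorithm above in time $\exp_{n-1}(O(|V|^k\log|V|))$. By Theorem~\ref{thm:lower}, no algorithm achieves this for all formulas of $\Sigma_{n,1}$ or $\Pi_{n,1}$ with the same $n$ and $k$.
\end{remark}

\subsection{Measuring Distances in Trees}\label{sec:rulers}

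The first trace will describe a finite ordered tree, and the other traces will measure distances in it. A tree $t$ with root label $a$ and subtrees $t_1,\dots,t_r$ is encoded by
\[
\code(t)=a\,\Box\,\code(t_1)\cdots\code(t_r)\,\triangleleft ,
\]
where node labels are calls, $\Box$ is a skip, and $\triangleleft$ is a return. So every node has its own call, skip, and return. No code is a proper prefix of another.

A \emph{segment} is a set $X=\{u_0,\dots,u_h\}$ of nodes, with $h\ge0$, in which each $u_{i+1}$ is a child of $u_i$. We write $X_{/s}=\{u_i\mid s\text{ divides }i\}$ and call the pair $(X,X_{/s})$ an \emph{$s$-ruler}. For the rest of this subsection, fix a tree $t$. All traces are read alongside $\code(t)$.

\subparagraph*{Clocks.}
For $P\ge2$, the system $\clock_P$ has the vertices $(a,o)\in\mathbb{Z}_P\times\{0,1\}$ and one more vertex, the hub. All vertices are initial. There are edges from $(a,o)$ to $(a+o,0)$ and $(a+o,1)$, and in both directions between the hub and every vertex. The hub is labelled $\rst$, and $(a,0)$ is labelled $\idle$. The vertex $(a,1)$ is labelled $\ring$ if $a=P-1$ and $\tick$ otherwise. The size of $\clock_P$ is $O(P)$.

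A trace is \emph{active} where it has $\tick$ or $\ring$. In a maximal stretch without $\rst$, the active positions can be chosen freely, and exactly every $P$-th of them rings. The phase can be chosen freely for each stretch.

For $z\in L(\clock_P)$, let $X(z)$ be the set of nodes at whose call $z$ is active, and let $M(z)$ be the set of nodes at whose return $z$ rings. We call $z$ \emph{good} if the following conditions hold on the positions of $\code(t)$:
\begin{itemize}
\item $X(z)$ is a segment $\{u_0,\dots,u_h\}$.
\item There is exactly one $\rst$, at the skip of $u_h$, and $z$ is idle at all other skips.
\item $z$ is active at the return of a node if and only if it rings at the call of that node.
\item $z$ rings at the return of $u_0$.
\end{itemize}
None of these conditions mentions $P$.

\begin{lemma}\label{lem:clock}
The pairs $(X(z),M(z))$ for good $z\in L(\clock_P)$ are exactly the $P^2$-rulers.
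\end{lemma}

\begin{proof}
Let $z$ be good. The calls of $u_0,\dots,u_h$ occur in this order before the reset, and their returns occur in the opposite order after it. Before the reset, the active positions are these calls. The first one rings by the last two conditions. So $z$ rings exactly at the calls of the nodes $u_{iP}$. After the reset, the active positions within $\code(t)$ are therefore the returns of the $u_{iP}$, with $i$ decreasing to $0$. The last one rings, so the return of $u_{iP}$ rings exactly if $P$ divides $i$. Hence $M(z)=X(z)_{/P^2}$.

Conversely, for any segment, the pattern just described, followed by $\idle^\omega$, is a good trace of $\clock_P$.
\end{proof}

Several clocks can act as one. Define a map $\kappa$ on $k+3$ of the $k$-tuples of clock letters. It sends $(a,\dots,a)$ to $a$ for $a\in\{\idle,\ring,\rst\}$. For $0\le i<k$, it sends the tuple $(\ring,\dots,\ring,\tick,\idle,\dots,\idle)$ with $i$ rings to $\tick$.

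\begin{lemma}\label{lem:digits}
Applied letter by letter, $\kappa$ maps $L(\clock_N)^k\cap(\mathrm{dom}\,\kappa)^\omega$ onto $L(\clock_{N^k})$.
\end{lemma}

\begin{proof}
Consider a tuple of vertices of $\clock_N$ whose label is in the domain of $\kappa$. Either all entries are the hub, or all are idle, or the first is active and each further one is active exactly if its predecessor rings. Read the counter values as the digits of a number in base $N$, least significant first. The third case is then the carry rule for adding one modulo $N^k$, and all entries ring exactly at the value $N^k-1$. So these tuples correspond bijectively to the vertices of $\clock_{N^k}$. The correspondence respects edges in both directions and translates labels by $\kappa$.
\end{proof}

\subparagraph*{Longer Rulers.}
Each further quantifier gains an exponential through a binary counter, as in~\cite{SVW87}. Let $s_n=P^2$ and $s_j=s_{j+1}2^{s_{j+1}}$ for $2\le j<n$. Then $s_2\ge\exp_{n-2}(P^2)$.

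Let $x_n$ range over $L(\clock_P)$, put $X_n=X(x_n)$ and $M_n=M(x_n)$, and let $R_n(x_n)$ state that $x_n$ is good. For $2\le j<n$, let $x_j$ range over $(\{0,1\}^4)^\omega$. Its bits at the calls describe four sets $X_j,M_j,B_j,C_j$ of nodes. Define
\begin{equation}\label{eq:R}
R_j(x_j)\ =\ \alpha_j\wedge\forall x_{j+1}.\ \bigl(R_{j+1}(x_{j+1})\to\beta_j\bigr).
\end{equation}
Here, $\alpha_j$ states the following:
\begin{itemize}
\item $X_j$ is a segment containing $B_j$ and $C_j$, and its top node is in $B_j$. Cutting $X_j$ before each node of $B_j$ divides it into \emph{fields}.
\item The first field is disjoint from $C_j$.
\item $M_j$ consists of the top node of $X_j$ and the first nodes of those fields whose preceding field is contained in $C_j$.
\end{itemize}
The condition $\beta_j$ has two parts:
\begin{enumerate}
\item[(a)] If $X_{j+1}=X_j$, then $M_{j+1}=B_j$.
\item[(b)] Suppose that $X_{j+1}\subseteq X_j$ and that $M_{j+1}$ has a first node $u$ and a second node $u'$, counted from the top. Then exactly one of $u,u'$ is in $C_j$ if and only if all nodes preceding $u$ in its field are in $C_j$.
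\end{enumerate}

\begin{lemma}\label{lem:rulers}
For $2\le j\le n$, the pairs $(X_j,M_j)$ given by the traces satisfying $R_j$ are exactly the $s_j$-rulers.
\end{lemma}

\begin{proof}
For $j=n$, this is Lemma~\ref{lem:clock}. Let $j<n$ and $r=s_{j+1}$. By induction, the second conjunct of~\eqref{eq:R} says that $\beta_j$ holds for all $r$-rulers.

Assume $R_j(x_j)$ and let $X_j=\{u_0,\dots,u_h\}$. By (a), $B_j=(X_j)_{/r}$. So every field has $r$ nodes, except that the last may have fewer. Read membership in $C_j$ as a bit, with the least significant bit of a field first. Part (b) applies exactly to the pairs $(u_i,u_{i+r})$, and it is the rule for adding one modulo $2^r$. Field number $0$ holds zero. Hence field number $f$ holds $f\bmod2^r$, possibly truncated if it is the last. It follows that $M_j$ consists of the first nodes of the fields whose number is divisible by $2^r$. That is, $M_j=(X_j)_{/r2^r}$.

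Conversely, given an $s_j$-ruler, these choices of $B_j$ and $C_j$ satisfy $R_j$.
\end{proof}

\subsection{Encoding Computation Trees}\label{sec:trees}

With the rulers at hand, we can check that the tree in the first trace is an accepting computation.

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
Let $P=N^k$ and $s=s_2$. Under the hypothesis of item~3, the configurations of $\tm$ on $w$ can be written as words of $s-1$ \emph{cells}, where a cell is a tape symbol or a pair of a state and a tape symbol. We label trees by cells and by two \emph{separators} $\$_0$ and $\$_1$. For $b\in\{0,1\}$, let $f_b$ compute a cell of the $b$-th successor of a configuration from the old cell and its two neighbors. A separator stands for a missing neighbor.

Let $\alpha_1$ state the following about a tree:
\begin{itemize}
\item Every separator that is not a leaf begins a \emph{row}. This is a segment consisting of the separator and one or more cells, exactly one of which carries a state. Every node of the row but the last has exactly one child, and all children of the last node are separators.
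\item The root begins a row labelled by a word in $\$_0\,(q_0,\sqcup)\,\{0,1\}^*\,\sqcup^+$.
\item If the state of a row is existential, its last node has one child, which begins a row. If the state is universal, it has two children, labelled $\$_0$ and $\$_1$, which both begin rows. If the state is accepting, it has one child, which is a leaf. No row has a rejecting state.
\end{itemize}
For $X_2=\{u_0,\dots,u_h\}$, let $\beta_1$ state the following:
\begin{enumerate}
\item[(c)] If $u_0$ is a separator, then $M_2$ is the set of separators in $X_2$.
\item[(d)] Suppose that $u_0$ is a cell, that $M_2$ has a second node $u'$, and that the first separator in $X_2$ is labelled $\$_b$. Then the label of $u'$ is the value of $f_b$ on the labels of the parent of $u_0$, of $u_0$, and of $u_1$.
\end{enumerate}
Define $R_1$ by~\eqref{eq:R} with $j=1$. By Lemma~\ref{lem:rulers}, it says that $\alpha_1$ holds and that $\beta_1$ holds for all $s$-rulers.

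Assume $\alpha_1$. Applied to a row together with one child of its last node, (c) forces the row to have exactly $s$ nodes. Conversely, (c) holds if all rows have $s$ nodes. In that case, (d) says that every non-root row beginning with $\$_b$ holds the $b$-th successor of the configuration in the row above it.

Let $\mathfrak{I}_w$ be a system of size $O(|w|+1)$ whose traces are all words over the alphabet of codes that begin with
\[
\$_0\,\Box\,(q_0,\sqcup)\,\Box\,w(0)\,\Box\cdots w(|w|-1)\,\Box\,{\sqcup}.
\]
Together with $\alpha_1$, this prefix makes the first row the initial configuration on $w$. So $\tm$ accepts $w$ if and only if some $x_1\in L(\mathfrak{I}_w)$ begins with the code of a tree satisfying $R_1$.

\smallskip\noindent\emph{The formula.}
Let $\theta_n=R_n$ and $\theta_j=\alpha_j\wedge(\theta_{j+1}\to\beta_j)$ for $j<n$. Let $\theta$ state that $x_1$ begins with the code of a tree for which $\theta_1$ holds. All ranges are nonempty, so we can move the quantifiers in~\eqref{eq:R} to the front. Thus $\tm$ accepts $w$ if and only if
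\[
\exists x_1.\ \forall x_2.\ \exists x_3.\ \dots\ \Q_nx_n.\ \theta
\]
holds, with each variable in its own range. The condition $\theta$ says that $(x_1,\dots,x_n)$ has a finite prefix with a certain MSO property, and this property depends only on $\tm$ and $n$. Take a VPA for it from Proposition~\ref{prop:vpa} and let it continue in an accepting sink once it accepts. This gives an $\omega$-VPA for $\theta$ whose types are those of $x_1$.

Let $\tsys_{w,P}$ be the disjoint union of $\mathfrak{I}_w$, a fixed system for $(\{0,1\}^4)^\omega$, and $\clock_P$. The three alphabets are disjoint, and we treat the letters of the last two as skips. Thus the first letter of a trace shows which range it belongs to. We extend the automaton by the following rule. If some variable is outside its range, it accepts exactly if the first such variable is universal. Then a value outside the range never witnesses an existential quantifier and never refutes a universal one, as long as the earlier values are in range. We obtain a formula $\psi\in\Sigma_{n,1}$, depending only on $\tm$ and $n$, such that $\tsys_{w,P}\models\psi$ if and only if $\tm$ accepts $w$.

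\smallskip\noindent\emph{The last block.}
Let $\chi=\psi$ for odd $n$ and $\chi=\neg\psi$ for even $n$. The last quantifier of $\chi$ is existential. The rule above holds for $\chi$ too, since negation flips both the quantifiers and the verdict. It has two consequences. Restricting $x_n$ to clock traces does not change the truth value. And as values of $x_1,\dots,x_{n-1}$, all clock traces are treated alike, whatever their period.

We obtain $\chi_k$ by replacing $x_n$ with $k$ existential variables. A transition whose last component is a clock letter $a$ is replaced by one copy for each tuple in $\kappa^{-1}(a)$. All other transitions are deleted. This leaves $O(k)$ transitions. By the two consequences and Lemma~\ref{lem:digits}, $\tsys_{w,N}\models\chi_k$ if and only if $\tsys_{w,N^k}\models\chi$. Finally, $\tsys_{w,N}$ has size $O(|w|+N)$.
\end{proof}

\section{Beyond Visibly Pushdown Automata}\label{sec:pda}

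In $\Sigma_{n,1}$ and $\Pi_{n,1}$, each stack movement is determined by a single letter of the first block. In this section, we let it depend on more of that block, in the spirit of height-determinism~\cite{NS07}.

Let $\phi$ be any HyperPDA formula, let $e$ be a fresh symbol, and put
\[
\Lambda_j=(\Sigma^{k_1+\dots+k_j}\cup\{e\})\times\{+1,0,-1\}.
\]
The \emph{record} of a run is the word over $\Lambda_n$ that lists, for each transition, the letter read ($e$ for an $\epsilon$-transition) and the change of the stack height. The \emph{profile} of the run is the word over $\Lambda_1$ obtained from the record by keeping only the first block of each letter read. For a word $\sigma$ over $\Lambda_1$, we obtain $\lfloor\sigma\rfloor$ by deleting the height changes and all occurrences of $e$. We call $\sigma$ \emph{proper} if $\lfloor\sigma\rfloor$ is infinite.

\begin{definition}
Let $H$ be the set of profiles of those finite initial runs that are empty or whose last transition reads a letter.
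\begin{itemize}
\item $\phi$ is \emph{prefix-controlled} if for every finite word $u$ there is at most one $\sigma\in H$ with $\lfloor\sigma\rfloor=u$.
\item $\phi$ is \emph{trace-controlled} if any two initial accepting runs on inputs with the same first block have the same profile.
\end{itemize}
\end{definition}

Every formula of $\Sigma_{n,1}\cup\Pi_{n,1}$ is prefix-controlled, and every prefix-controlled formula is trace-controlled. We treat both conditions as promises on the input.

\begin{remark}
Prefix-controlled formulas can express properties that HyperVPA cannot. Take a deterministic $\omega$-PDA testing whether the first variable lies in $K=\{a^mba^mba^\omega\mid m\ge0\}$, and let it ignore the other variables. Every formula with this automaton is prefix-controlled, and it holds for a singleton set $\{t\}$ of traces exactly if $t\in K$. In contrast, the $t$ for which $\{t\}$ satisfies a given HyperVPA formula form the language of an $\omega$-VPA. On words over $\{a,b\}$ with two $b$'s, an $\omega$-VPA pushes at most twice or pops at most twice. So it accepts an $\omega$-regular set of such words, which $K$ is not.
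\end{remark}

\subsection{Fragments of HyperPDA with Decidable Model-Checking}

The idea is to make the profile part of the first block. This turns the automaton into an $\omega$-VPA. For a universal first block, we also have to detect the traces that have no profile.

\begin{theorem}\label{thm:pda}
Fix $n\ge2$. Model-checking is decidable within the time bound~\eqref{eq:bound} for trace-controlled $\Sigma_n$ formulas and for prefix-controlled $\Pi_n$ formulas of HyperPDA.
\end{theorem}

\begin{proof}
Let the letters of $\Lambda_j$ with $+1$, $0$, and $-1$ be calls, skips, and returns. The records of the initial accepting runs of $\aut$ are recognized by an $\omega$-VPA $\hat\aut$ of polynomial size. It keeps the top symbol of $\aut$ in its state and the remaining symbols on its stack. When $\aut$ replaces its top symbol by $YZ$, with $Z$ on top, $\hat\aut$ pushes $Y$ and stores $Z$. When $\aut$ replaces it by $Z$, $\hat\aut$ stores $Z$. When $\aut$ deletes it, $\hat\aut$ pops a symbol and stores it. In addition, $\hat\aut$ checks that infinitely many letters are read.

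Let $\sigma$ be proper. The words over $\Lambda_j$ that project to $\sigma$ correspond bijectively to the tuples $(x_2,\dots,x_j)$. Let $G(\sigma)$ be the statement
\[
\Q_2x_2\in D_2\ \dots\ \Q_nx_n\in D_n:\quad
\aut\text{ has an initial accepting run on }(\lfloor\sigma\rfloor,x_2,\dots,x_n)\text{ with profile }\sigma.
\]
Apply the construction of Theorem~\ref{thm:upper} to $\hat\aut$, with the projections $\Lambda_j\to\Lambda_{j-1}$ and with automata for the $D_j$ that pause on $e$. The projections preserve types. Intersect the result with the proper words. Within the bound~\eqref{eq:bound}, this yields an $\omega$-VPA for the set $W$ of all proper $\sigma$ with $\lfloor\sigma\rfloor\in D_1$ for which $G(\sigma)$ is true (if $\Q_1=\exists$) or false (if $\Q_1=\forall$).

For trace-controlled $\phi$, we claim that
\begin{equation}\label{eq:profile}
\phi_{>1}(x_1)\text{ holds}\iff G(\sigma)\text{ holds for some }\sigma\text{ with }\lfloor\sigma\rfloor=x_1 .
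\end{equation}
From right to left, we only drop a requirement on the run. For the converse, assume $\phi_{>1}(x_1)$. As the $D_j$ are nonempty, some input with first block $x_1$ has an initial accepting run. Let $\sigma$ be its profile. All initial accepting runs on inputs with first block $x_1$ have this profile, so $G(\sigma)$ holds.

For $\Sigma_n$, \eqref{eq:profile} shows that $\tsys\models\phi$ if and only if $W\ne\emptyset$.

Now let $\phi$ be a prefix-controlled $\Pi_n$ formula. For $a\in\Sigma^{k_1}$, let $H_a$ be the set of profiles of those finite initial runs that can be continued by some $\epsilon$-transitions and then a transition reading a letter with first block $a$. We claim that $\tsys\not\models\phi$ if and only if one of the following holds:
\begin{enumerate}
\item[(i)] There is a $\sigma\in W$ such that $H$ contains every prefix of $\sigma$ whose last letter does not carry $e$.
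\item[(ii)] There are $a$ and $\sigma\in H\setminus H_a$ such that $\lfloor\sigma\rfloor a$ is a prefix of a word in $D_1$.
\end{enumerate}
Call a finite word $u$ \emph{readable} if $u=\lfloor\sigma\rfloor$ for some $\sigma\in H$. This $\sigma$ is unique, so $ua$ is readable if and only if $\sigma\in H_a$. The empty word is readable. Hence (ii) says that some $x_1\in D_1$ has an unreadable prefix. No input with such a first block is accepted, so this $x_1$ refutes $\phi$.

Suppose instead that all prefixes of $x_1\in D_1$ are readable. By uniqueness, their profiles in $H$ extend one another. Their limit $\sigma$ is the only word with $\lfloor\sigma\rfloor=x_1$ that meets the prefix condition in (i). The profile of an initial accepting run always meets that condition. So $G$ is false for every other $\sigma'$ with $\lfloor\sigma'\rfloor=x_1$. By~\eqref{eq:profile}, $x_1$ refutes $\phi$ if and only if $\sigma\in W$. This proves the claim.

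It remains to test (i) and (ii). The simulation used for $\hat\aut$ gives a VPA of polynomial size for $H$. The configurations from which a pushdown system can reach a given regular set of configurations are recognized by a nondeterministic finite automaton, computable in polynomial time~\cite{BEM97}. Applied to the $\epsilon$-transitions of $\aut$, this gives a finite automaton for the configurations in which the runs defining $H_a$ end. A VPA can guess a run of that automaton along the simulated stack, storing one state with each symbol. So $H_a$ also has a VPA of polynomial size.

We determinize these VPA, using $2^{|\phi|^{O(1)}}$ states each. Then (i) is an emptiness test for a product with the automaton for $W$. Condition (ii) takes one emptiness test for each of the at most $|V|^{k_1}$ letters $a$. As $n\ge2$, all this fits into~\eqref{eq:bound}.
\end{proof}

These fragments contain $\Sigma_{n,1}$ and $\Pi_{n,1}$, so the lower bounds of Theorem~\ref{thm:lower} apply to them.

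\subsection{A Fragment of HyperPDA with Undecidable Model-Checking}

The asymmetry in Theorem~\ref{thm:pda} cannot be removed. This is closely related to the undecidability of equivalence for deterministic B\"uchi pushdown automata, due to B\"ohm et al.~\cite{BGHH17}. We give a direct reduction, as we need to ensure the promise.

\begin{theorem}\label{thm:undec}
For every $n\ge1$, model-checking trace-controlled $\Pi_n$ formulas of HyperPDA is undecidable.
\end{theorem}

\begin{proof}
Let the morphisms $g_1,g_2\colon I^+\to\{0,1\}^+$ be an instance of Post's correspondence problem, where $I$ is disjoint from $\{0,1,\$,\#\}$. Let $K_i$ contain the words $v\,\$\,g_i(v)^R$ with $v\in I^+$, where $R$ denotes reversal. Both languages are deterministic context-free, and they intersect exactly if the instance has a solution.

Let $\Sigma=I\cup\{0,1,\$,\#\}$. The occurrences of $\#$ cut an $\omega$-word into finite \emph{pieces}, and possibly an infinite rest. Let $Z$ be the set of words with infinitely many pieces, almost all of them in $K_1$. We build two automata.
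\begin{itemize}
\item $\aut_1$ tests every piece for membership in $K_1$. It accepts the words outside $Z$.
\item $\aut_2$ tests the pieces for membership in $K_2$ until a test fails, and tests all later pieces for membership in $K_1$. It accepts the words of $Z$ that have a piece outside $K_2$.
\end{itemize}
Each is the product of a deterministic pushdown automaton, which performs the tests and clears its stack between them, and a finite B\"uchi automaton that watches the results. So in each of them, all initial accepting runs on a word have the same profile. Their languages are disjoint. Hence, if $\aut$ chooses between them at the start, $\forall x_1.\ \aut$ is trace-controlled.

The automaton $\aut$ rejects exactly the words of $Z$ whose pieces all lie in $K_2$. Such a word has a piece in $K_1\cap K_2$. Conversely, $(u\#)^\omega$ is such a word for every $u\in K_1\cap K_2$. So a system with language $\Sigma^\omega$ satisfies $\forall x_1.\ \aut$ if and only if the instance has no solution. For $n>1$, add variables that $\aut$ ignores.
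\end{proof}

\section{Explanations and Counterexamples for $\Sigma_{n,1}$ and $\Pi_{n,1}$}

An \emph{explanation} for $\tsys\models\phi$ has a partial function $f_j$ with values in $D_j$ for each existential block $j$. If the universal blocks take arbitrary values $x_j\in D_j$ and the existential ones take the values $x_j=f_j(x_1,\dots,x_{j-1})$, then all these values must be defined and $\aut$ must accept. A \emph{counterexample} is defined dually, with functions for the universal blocks that make $\aut$ reject.

The function $f_1$ is a constant. We represent it as $uv^\omega$, where $u$ and $v$ are given by straight-line programs, i.e., by context-free grammars that generate a single word. The other functions may have to depend on the future of their input. As in~\cite{KWZ}, we therefore use \emph{transducers with lookahead}. Such a transducer is given by an initial state and a finite list of rules. A rule consists of a VPA transition, an output letter, and a \emph{prophecy}, which is a language given by an $\omega$-VPA. At position $i$ of the input $w$, the transducer applies the first rule whose transition is enabled and whose prophecy contains $w[i,\infty)$.

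We do not need to solve a game to obtain these transducers. It suffices to select accepting runs of the automata that the model-checking algorithm has already built.

\begin{lemma}\label{lem:select}
Let $\autb$ be an $\omega$-VPA over $\Lambda$ with $m$ states. In time polynomial in $2^{m^2}$, $|\autb|$, and $|\Lambda|$, one can construct a transducer with lookahead that, on every $w\in L(\autb)$, outputs the transitions of an initial accepting run of $\autb$ on $w$.
\end{lemma}

We prove the lemma in the next two subsections. It implies the main result of this section.

\begin{theorem}\label{thm:expl}
Fix $n\ge2$. Given $\tsys$ and $\phi\in\Sigma_{n,1}\cup\Pi_{n,1}$, one can compute, within the time bound~\eqref{eq:bound}, an explanation if $\tsys\models\phi$ and a counterexample otherwise.
\end{theorem}

\begin{proof}
Take $W_j$, $\autb_j$, and $\mu$ from the proof of Theorem~\ref{thm:upper}. For $j\ge2$, delete the $j$-th block from the transitions of $\autb_j$ and apply Lemma~\ref{lem:select}. For each projected transition, fix one transition of $\autb_j$ that it comes from, and let the transducer output the $j$-th block of that transition's letter instead. Lifting transitions in this way changes neither states nor stack contents. So the resulting function $f_j$ satisfies $(x,f_j(x))\in W_j$ for all $x\in\mathrm{pr}(W_j)$. By~\eqref{eq:sizes}, the construction takes time $\exp_{n-1}(O(\mu))$.

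If $W_1\ne\emptyset$, the usual emptiness test yields an element $f_1=uv^\omega$ in time polynomial in $|\autb_1|$. Indeed, it computes summaries, which state that a well-matched word leads from one state to another, with or without a visit to an accepting state. It then finds an accepting lasso of summaries and single transitions. Each summary is derived from at most two earlier ones and at most two transitions. So the derivations are straight-line programs.

Suppose that $\tsys\models\phi$, and let the existential blocks follow the $f_j$. We show by induction on $j$ that $\phi_{>j}(x_1,\dots,x_j)$ holds. A universal block preserves this for every choice in $D_j$. For an existential block, the truth of $\phi_{>j-1}(x_1,\dots,x_{j-1})$ means that $(x_1,\dots,x_{j-1})$ extends to an element of $W_j$, and $f_j$ selects such an extension. For $j=n$, we conclude that $\aut$ accepts. If $\tsys\not\models\phi$, the same argument shows that the functions of the universal blocks keep $\phi_{>j}$ false.
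\end{proof}

Any algorithm for this task decides $\tsys\models\phi$. So the lower bounds of Theorem~\ref{thm:lower} apply to it as well.

\subsection{The Prophecies}

Fix $\autb$ with states $Q$ and accepting states $F$. We take two ideas from the strategy in~\cite{KWZ}, which in turn builds on~\cite{BF22}. At a matched call, we commit to the transition for the matching return. Subject to these commitments, we visit $F$ as early as possible.

Let $v$ be an $\omega$-word, $q\in Q$, and $g\in Q\cup\{*\}$. A \emph{$(q,g)$-continuation} on $v$ is a run that starts in $q$ with an empty stack and has the following form.
\begin{itemize}
\item If $g=*$, it is an accepting run on $v$.
\item If $g\in Q$, then $v$ must have an unmatched return. The run reads the part of $v$ before the first such return and ends in $g$.
\end{itemize}
The \emph{cost} of a continuation is the least $c\ge1$ such that its $c$-th transition enters $F$, and $\infty$ if there is none. The \emph{opening} of a nonempty continuation is a pair $(\tau,\eta)$. Here, $\tau$ is its first transition. If $v(0)$ is a matched call, $\eta$ is its transition at the matching return. Otherwise, $\eta$ is a placeholder $\circ$. We define the prophecies
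\[
\Opt{q,g,\tau,\eta}=\{v\mid\text{some $(q,g)$-continuation on $v$ of minimal cost has the opening }(\tau,\eta)\}.
\]
The minimum is taken over all $(q,g)$-continuations on $v$. The number of prophecies is polynomial in $|\autb|$.

Comparing two runs directly would require complementing an automaton with $m^2$ states. To keep the exponent quadratic, we compare each run with a marked position instead.

\begin{lemma}\label{lem:prophecies}
An $\omega$-VPA for each prophecy can be constructed in time polynomial in $2^{m^2}$, $|\autb|$, and $|\Lambda|$.
\end{lemma}

\begin{proof}
Consider words in which at most one letter is marked, where marks do not affect types. Let $c$ be the number of the marked letter, counting from $1$, or $\infty$ if there is no mark. Let $E$ contain the marked words that have a $(q,g)$-continuation with opening $(\tau,\eta)$ and cost at most $c$. Let $E'$ contain those that have a $(q,g)$-continuation of cost less than $c$.

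Both sets are recognized by $\omega$-VPA with $O(m)$ states. They simulate $\autb$ from $q$ and use a constant number of flags to compare the first visit to $F$ with the mark. For $g\in Q$, they require a return on the empty stack, check that the state is $g$ when the first one occurs, and end the simulation there. To check the opening, the automaton for $E$ starts with $\tau$ and tags the symbol pushed by $\tau$, if any. If $\eta\ne\circ$, it requires that this symbol is eventually popped, and that $\eta$ pops it. If $\eta=\circ$, it forbids popping it.

Erasing the marks from $E\setminus E'$ yields $\Opt{q,g,\tau,\eta}$. Indeed, a continuation witnessing membership in $E\setminus E'$ has minimal cost. Conversely, for a word in the prophecy we can take $c$ to be the minimal cost. The claim follows from Proposition~\ref{prop:vpa}.
\end{proof}

\subsection{The Transducer and Its Correctness}

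\begin{proof}[Proof of Lemma~\ref{lem:select}]
The transducer has the states $(q,g)\in Q\times(Q\cup\{*\})$ and starts in $(q_I,*)$. In state $(q,g)$ at position $i$ of $w$, it acts as follows.
\begin{enumerate}
\item[(A)] If $g\ne*$ and $w(i)$ is a return, it pops a pair $(\eta,g')$, outputs $\eta$, replaces $q$ by the target of $\eta$, and replaces $g$ by $g'$. These rules have the trivial prophecy $\Lambda^\omega$.
\item[(B)] Otherwise, it takes the first pair $(\tau,\eta)$, in a fixed order, with $w[i,\infty)\in\Opt{q,g,\tau,\eta}$. It outputs $\tau$ and replaces $q$ by the target of $\tau$. If $w(i)$ is a call, it pushes $(\eta,g)$. If $\eta\ne\circ$, it then replaces $g$ by the source of $\eta$.
\end{enumerate}
There are polynomially many rules, so Lemma~\ref{lem:prophecies} gives the time bound.

Let $w\in L(\autb)$. A call at $h$ and its matching return at $h'$ \emph{enclose} position $i$ if $h<i\le h'$. We need two facts.
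\begin{itemize}
\item If $i$ is enclosed and $(h,h')$ is the innermost such pair, then $w[i,h')$ is well-matched, and $w(h')$ is the first unmatched return of $w[i,\infty)$.
\item If $i$ is not enclosed, no symbol on the stack at position $i$ is ever popped. So either that stack is empty or $w[i,\infty)$ has no unmatched return. In this case, we put $h'=\infty$.
\end{itemize}
Only returns inspect the stack. So in both cases, the same sequences of transitions can be executed on $w[i,h')$ from the actual stack as from the empty one.

The transducer saves $g$ at calls and restores it at the matching returns. Hence, when it reaches position $i$, we have $g=*$ if $i$ is not enclosed. Otherwise, $g$ is the source of the transition $\eta$ pushed at the innermost enclosing call.

For an accepting run $r$, let $\nxt(r,i)$ be the least $j>i$ such that $r$ is in $F$ after $j$ transitions. We show by induction on $i$ that the transducer reaches position $i$ and that there is an initial accepting run $r_i$ on $w$ such that
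\begin{enumerate}
\item[(I1)] $r_i$ begins with the $i$ transitions output so far,
\item[(I2)] for every pair enclosing $i$, $r_i$ takes at the return the transition $\eta$ pushed at the call, and
\item[(I3)] if $i>0$, then $\nxt(r_i,i-1)\le\nxt(r_{i-1},i-1)$.
\end{enumerate}
Any initial accepting run serves as $r_0$. If case (A) applies at $i$, then by (I2) the transducer outputs the next transition of $r_i$, and we let $r_{i+1}=r_i$.

In case (B), the part $\rho$ of $r_i$ on $w[i,h')$ is nonempty. By (I1) and (I2), its transitions form a $(q,g)$-continuation on $w[i,\infty)$. So a continuation of minimal cost exists. It is nonempty, as all these continuations have the same length, and so some pair $(\tau,\eta)$ is selected. Let $\rho'$ be a continuation of minimal cost with this opening. We obtain $r_{i+1}$ from $r_i$ by replacing the transitions of $\rho$ with those of $\rho'$.

If $h'$ is finite, both parts end in the same configuration, and the run is unchanged from there on. If $h'=\infty$, then $\rho'$ is accepting. In either case, $r_{i+1}$ is an initial accepting run, and (I1) holds. The returns of the pairs enclosing $i$ lie outside the replaced part. If a new pair begins at $i$, then $\rho'$ takes $\eta$ at its return. This gives (I2). If $\rho$ has finite cost, (I3) follows from the minimality of $\rho'$. Otherwise, $h'$ is finite and $\nxt(r_i,i)>h'$. That visit to $F$ is also one of $r_{i+1}$, so (I3) holds again.

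By (I1), the output is an initial run on $w$. Suppose that it does not visit $F$ after position $i_0$. Then, for all $i\ge i_0$,
\[
\nxt(r_{i+1},i+1)=\nxt(r_{i+1},i)\le\nxt(r_i,i).
\]
This gives $i<\nxt(r_i,i)\le\nxt(r_{i_0},i_0)$ for all $i\ge i_0$, which is impossible. So the run is accepting.
\end{proof}

\section{Conclusion}

We have determined the complexity of model-checking $\Sigma_{n,1}$ and $\Pi_{n,1}$ for every $n\ge2$. For fixed formulas, the worst case is known up to the constant at the top of the tower, and the only block whose size matters there is the last one. Explanations and counterexamples can be computed within the same bounds. Decidability extends to prefix-controlled HyperPDA formulas, and to trace-controlled ones exactly when the first block is existential.

Two questions remain. Our explanations are restricted to HyperVPA, and we have not given a transducer model for the larger fragments of Section~\ref{sec:pda}. Also, our lower bounds concern the time needed to find an explanation or a counterexample. They do not determine how large the transducers and their prophecies have to be.

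\end{document}
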